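# The largest barrier update for full Nesterov–Todd step algorithms with invariant neighborhoods for semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache and Tabchouche solve monotone semidefinite linear complementarity problems of order $n$ by taking one full Nesterov–Todd step per barrier update, with $\theta\approx0.511/\sqrt n$. We determine how large $\theta$ can be if the iteration is to preserve a neighborhood of the central path that is defined without reference to the data. For their direction and proximity measure, the limit is asymptotically $1.157/\sqrt n$. For their direction and an arbitrary neighborhood, it is about $1.2265/\sqrt n$. Our main result also allows an arbitrary data-independent right-hand side in the Newton system. For every $n\ge7$, the largest update is then the root $\theta_n\sim\sqrt{2/n}$ of
$$\sqrt{1-\theta}+\frac1{\sqrt{1-\theta}}=1+\sqrt{\frac n{n-1}},$$
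and Darvay's square-root direction attains it. Finally, for large $n$, we give a monotone problem on which the original algorithm, started on the central path with $\theta=1.6/\sqrt n$, leaves the cone.

**Keywords:** semidefinite linear complementarity, full Nesterov–Todd step, barrier update, lower bounds, majorization.

## 1. Introduction

Let $L$ be a linear map on the space $\mathbb S^n$ of real symmetric matrices of order $n\ge2$, and let $Q\in\mathbb S^n$. The semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in\mathbb S^n$ with
$$X,Y\succeq0,\qquad Y=L(X)+Q,\qquad X\bullet Y=0. \tag{1}$$
We assume that $L$ is monotone, that is, $L(X)\bullet X\ge0$ for all $X$.

Interior-point methods for (1) go back to Kojima, Shindoh and Hara [6]. The simplest ones alternate a full Nesterov–Todd (NT) step [9] with the update $\mu:=(1-\theta)\mu$. Their iteration count is governed by $\theta$, so an analysis should justify the largest possible value.

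Achache and Tabchouche [1] justify $\theta=(6/(23n))^{1/2}$ for (1). For linear optimization (LO), Roos, Terlaky and Vial [11] give the proximity estimate $\delta_+\le\delta^2/\sqrt{2(1-\delta^4)}$. It permits $\theta\sim1/\sqrt n$, the largest published default that we know of. Wang, Kong, Tao and Lesaja [14] carried this estimate to symmetric cones. Darvay [3] obtained another direction by taking square roots in the centering equation, and Wang and Bai [13] extended it to semidefinite optimization (SDO). Both use $\theta=1/(2\sqrt n)$.

The limits of such methods have mostly been studied up to constant factors. Nesterov and Todd [10] show that the order $\sqrt n$ is unavoidable for short primal-dual steps. Deza, Nematollahi and Terlaky [4] construct linear programs that nearly force this order on path-following methods. Hildebrand [5] obtains optimal one-step estimates for the primal Newton method on self-concordant functions. Recently, Ma, Végh and Vladu [7] improved the dependence on the handicap for sufficient complementarity problems by working in a data-dependent norm. Their bound remains of order $\sqrt n$ in the monotone case.

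We find the exact limits of the argument used in [1, 3, 11, 13, 14]. That argument shows that one iteration maps a fixed neighborhood into itself, whatever the data.

| Direction | Neighborhood | $\theta\sqrt n$ as $n\to\infty$ | Source |
|---|---|---|---|
| classical | $\delta\le2/\sqrt{10}$ | $0.511$, sufficient | [1] |
| classical | $\delta\le\tau$, any $\tau<1$ | $\approx1.157$, optimal | Theorem 1 |
| classical | arbitrary | $\approx1.2265$, optimal | Theorem 2 |
| arbitrary | arbitrary | $\sqrt2$, optimal | Theorem 3 |

Theorem 1 is a sharp form, for (1), of the estimate in [11, 14]. To our knowledge, Theorems 2 and 3 are new. Theorem 3 is exact for each $n\ge7$. It shows that no further data-independent direction or proximity measure can justify a larger update than Darvay's direction does.

The positive results use only the nonnegativity of the inner product of the two search directions, so they apply to LO and SDO as well. The negative parts of the three theorems use only self-adjoint $L$. They rule out invariant neighborhoods, which is weaker than exhibiting a run that fails from a central start. We exhibit such runs for somewhat larger $\theta$.

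Section 2 describes the algorithms, Section 3 proves the theorems, Section 4 gives the failing runs, and Section 5 concludes.

We write $X\bullet Y=\operatorname{Tr}(XY)$, $\|\cdot\|_F$ for the Frobenius norm, and $A\sim B$ for similar matrices. For $a,b\in\mathbb R^n$, $a\prec_w b$ means that, for each $k$, the sum of the $k$ largest entries of $a$ is at most the corresponding sum for $b$. If the totals are also equal, we write $a\prec b$.

## 2. Full Nesterov–Todd step methods

### 2.1. The central path

A *state* is a triple $(X,Y,\mu)$ with $X,Y\succ0$ and $\mu>0$. It is *centered* if $XY=\mu I$. The central path of (1) consists of the centered states with $Y=L(X)+Q$.

Every state is strictly feasible for every $L$, once we put $Q=Y-L(X)$. We therefore specify a problem by giving $L$ and a state.

### 2.2. The search directions

Let $D$ be the positive definite square root of $X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}$, and put
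$$V=\mu^{-1/2}D^{-1}XD^{-1}=\mu^{-1/2}DYD,\qquad \bar L(Z)=DL(DZD)D.$$
Then $V^2\sim XY/\mu$. The correspondence $L\leftrightarrow\bar L$ is a bijection that preserves monotonicity and self-adjointness.

A *rule* assigns a matrix $P\in\mathbb S^n$ to each state, independently of $L$. It need not be continuous, and $P$ need not commute with $V$. The scaled directions solve
$$D_Y=\bar L(D_X),\qquad D_X+D_Y=P. \tag{2}$$
The solution is unique because $\bar L$ is monotone. The full step is
$$X_+=X+\sqrt\mu\,DD_XD,\qquad Y_+=Y+\sqrt\mu\,D^{-1}D_YD^{-1}. \tag{3}$$

The *classical rule* of [1] is $P=V^{-1}-V$, with proximity measure $\delta=\frac12\|V^{-1}-V\|_F$. The *square-root rule* of [3, 13] is $P=2(I-V)$.

### 2.3. The generic algorithm

> **Input:** a rule, $\theta\in(0,1)$, $\epsilon>0$, and a feasible state $(X,Y,\mu)=(X^0,Y^0,\mu_0)$.
>
> **While** $X\bullet Y>\epsilon$: solve (2), compute (3), and set $(X,Y,\mu):=(X_+,Y_+,(1-\theta)\mu)$.

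A *neighborhood* is a set $\mathcal N$ of states that contains all centered states and on which $X\bullet Y/\mu$ is bounded.

**Definition.** A neighborhood $\mathcal N$ is *invariant* for a rule and an update $\theta$ if, for every state in $\mathcal N$ and every monotone $L$, the triple $(X_+,Y_+,(1-\theta)\mu)$ is a state in $\mathcal N$.

In this language, [1, Lemma 9] says that $\{\delta\le2/\sqrt{10}\}$ is invariant for the classical rule with $\theta=(6/(23n))^{1/2}$.

## 3. Complexity analysis

### 3.1. Feasibility and the possible outcomes of a step

We use the following standard facts, all of which can be found in [2]. Here $\lambda(\cdot)$ is the vector of eigenvalues in decreasing order.

**Property 1.**

1. If a real matrix $M$ has real eigenvalues, then $\lambda(M)\prec\lambda(\frac12(M+M^T))$ (Fan).
2. For $A,B\in\mathbb S^n$, $\lambda(A+B)\prec\lambda(A)+\lambda(B)$ (Fan).
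3. For $A,B\in\mathbb S^n$, $\|\lambda(A)-\lambda(B)\|_2\le\|A-B\|_F$ (Hoffman–Wielandt).
4. Let $\varphi$ be convex on an interval containing the entries of $a$ and $b$, and apply it entrywise. Then $a\prec b$ implies $\varphi(a)\prec_w\varphi(b)$. If $\varphi$ is also increasing, $a\prec_w b$ suffices.

Put
$$U=V+\tfrac12P,\qquad H=\tfrac12(D_X-D_Y).$$
The rule determines $U$, and the data enter the step only through $H$. By (3),
$$X_+=\sqrt\mu\,D(U+H)D,\qquad Y_+=\sqrt\mu\,D^{-1}(U-H)D^{-1}. \tag{4}$$
Let $u_1,\dots,u_n$ be the eigenvalues of $U$.

**Lemma 1.** *For every monotone $L$ we have $\|H\|_F\le\|U-V\|_F$. Conversely, $H=0$ and every $H\in\mathbb S^n$ with $\|H\|_F<\|U-V\|_F$ arise from a self-adjoint monotone $L$.*

*Proof.* We have $D_X=U-V+H$ and $D_Y=U-V-H$. Hence
$$D_X\bullet D_Y=\|U-V\|_F^2-\|H\|_F^2,$$
and this is nonnegative by monotonicity.

Conversely, suppose that $\|H\|_F<\|U-V\|_F$, and define $D_X,D_Y$ by the same formulas. The map
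$$\bar L(Z)=\frac{D_Y\bullet Z}{D_Y\bullet D_X}\,D_Y$$
is self-adjoint and monotone, and (2) holds. This covers $H=0$ unless $U=V$, in which case every $L$ gives $H=0$. ∎

**Lemma 2.** *If $\|H\|_F<\lambda_{\min}(U)$, then $X_+,Y_+\succ0$ and*
$$\lambda(X_+Y_+/\mu)\prec(u_1^2-b_1,\dots,u_n^2-b_n),$$
*where $b_1,\dots,b_n$ is some ordering of the eigenvalues of $H^2$.*

*Proof.* We have $U\pm H\succ0$, so (4) gives positivity. Moreover, $X_+Y_+/\mu\sim(U+H)(U-H)$. This product has positive eigenvalues, and its symmetric part is $U^2-H^2$. Apply parts 1 and 2 of Property 1. ∎

The next lemma supplies all the counterexamples of this section.

**Lemma 3.** *Suppose that the step from a given state is strictly feasible for every self-adjoint monotone $L$. Then $U\succ0$ and $\|U-V\|_F\le\lambda_{\min}(U)$.*

*Moreover, fix an index $i$, and let $h=0$ or $0<h<\|U-V\|_F$. For some self-adjoint monotone $L$, the eigenvalues of $X_+Y_+/\mu$ are $u_i^2-h^2$ and $u_j^2$, $j\ne i$.*

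*Proof.* In Lemma 1 take $H=hzz^T$, where $z$ is a unit eigenvector of $U$ for $u_i$. Then $H$ commutes with $U$, and (4) gives the stated eigenvalues. Strict feasibility forces $u_i>h$ for every allowed $i$ and $h$, which proves the first claim. ∎

### 3.2. Updating the barrier parameter for the classical rule

For the classical rule,
$$U=\tfrac12(V+V^{-1}),\qquad U^2=I+\tfrac14P^2,\qquad \|U-V\|_F=\delta.$$
Let $a_i=u_i^2-1\ge0$, so that $\delta^2=\sum_i a_i$. Define
$$\varphi(w)=\frac14\Big(\frac w{1-\theta}+\frac{1-\theta}w-2\Big),\qquad w>0.$$
This function is convex, and it is increasing on $[1,\infty)$. The vector $a$ of the next state is $a^+=\varphi(\lambda(X_+Y_+/\mu))$.

If $\delta<1$, Lemmas 1 and 2 show that the step is strictly feasible. With Property 1, they also give
$$a^+\prec_w\big(\varphi(1+a_i-b_i)\big)_{i=1}^n\quad\text{for some } b\ge0\text{ with }\textstyle\sum_i b_i\le\delta^2. \tag{5}$$

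If $\theta=c/\sqrt n$ and $n\to\infty$, then $n\varphi(1)\to c^2/4$. Also, locally uniformly in $t\in[0,1)$ and $a\ge0$,
$$\varphi(1-t)\to f(t):=\frac{t^2}{4(1-t)},\qquad \varphi(1+a)\to g(a):=\frac{a^2}{4(1+a)}. \tag{6}$$

**Theorem 1.** *Let $0<\tau<1$ and $t=\tau^2$. The neighborhood $\{\delta\le\tau\}$ is invariant for the classical rule if and only if*
$$(n-2)\varphi(1)+\varphi(1+t)+\max\{\varphi(1-t),\varphi(1)\}\le t. \tag{7}$$
*Put*
$$c_1=2\Big(\max_{0\le t<1}\Big[t-\frac{t^2}{2(1-t^2)}\Big]\Big)^{1/2}\approx1.157.$$
*For fixed $c>0$, $\theta=c/\sqrt n$ and all large $n$, such a $\tau$ exists if $c<c_1$, and none exists if $c>c_1$.*

*Proof.* By (5), the next value of $\delta^2$ is at most $\sum_i\varphi(1+a_i-b_i)$. This function is convex on the product of the simplices $\{a\ge0,\ \sum a_i\le t\}$ and $\{b\ge0,\ \sum b_i\le t\}$. At a vertex, each of $a$ and $b$ is either zero or $t$ times a coordinate vector. Since $\varphi(1+t)\ge\varphi(1)$, the largest vertex value is the left side of (7). This proves sufficiency.

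For necessity, take a state with $a=(t,0,\dots,0)$. Apply Lemma 3 with $i=2$, first with $h=0$ and then with $h\uparrow\tau$. The two resulting values of $\delta^2$ give (7).

By (6), the left side of (7) tends to $c^2/4+t^2/(2(1-t^2))$. This settles the case $c<c_1$. Conversely, suppose that (7) holds with $t=t_n$ for infinitely many $n$. The term $\varphi(1-t_n)$ keeps $t_n$ away from $1$. Passing to a convergent subsequence gives $c\le c_1$. ∎

The test problems of [1] have $n=5$. For this order, (7) holds with $\tau=0.8$ and $\theta=0.43$, whereas the default of [1] is $\theta\approx0.228$.

The worst state in Theorem 1 has all its error in one eigenvalue, but the worst step from it spreads the error over two. A neighborhood that bounds every partial sum of the errors can exploit this.

**Lemma 4.** *Let $0<t<1$, $\alpha_1=\varphi(1-t)$ and $\alpha_{j+1}=\varphi(1+\alpha_j)$. If $\alpha_2\le\alpha_1$ and $\alpha_1+\dots+\alpha_n\le t$, then*
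$$\mathcal N=\{a\prec_w(\alpha_1,\dots,\alpha_n)\}$$
*is an invariant neighborhood for the classical rule.*

*Proof.* The sequence $\alpha_j$ is nonincreasing, because $\varphi$ is increasing on $[1,\infty)$. The set $\mathcal N$ contains the centered states, and $\delta^2\le t<1$ on it. So it is a neighborhood, and (5) applies.

The sum of the $k$ largest numbers $\varphi(1+a_i-b_i)$ is convex in $b$. We may therefore assume that $b$ is zero or $t$ times a coordinate vector. Then all these numbers, with at most one exception, have the form $\varphi(1+a_j)$, which is at most $\alpha_2\le\alpha_1$. By convexity, the exceptional one satisfies
$$\varphi(1+a_i-t)\le\max\{\varphi(1-t),\varphi(1+a_i)\}\le\alpha_1.$$

Take any $k$ of the numbers. Remove the exceptional one if it is present, and any one otherwise. The removed number is at most $\alpha_1$. By part 4 of Property 1, the others sum to at most
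$$\sum_{j<k}\varphi(1+\alpha_j)=\alpha_2+\dots+\alpha_k.$$
Thus $a^+\prec_w\alpha$. ∎

Let $g^j$ be the $j$-fold iterate of $g$, with $g^0$ the identity, and define
$$S(t)=\sum_{j\ge0}g^j(f(t)),\qquad c_2=2\Big(\max_{0\le t<1}[t-S(t)]\Big)^{1/2}.$$
The series converges locally uniformly, since $g(a)\le a/4$. Taking $t=0.54$ gives $c_2>1.226$, and $S\ge f$ gives $c_2\le\sqrt5-1<1.237$. Numerically, $c_2\approx1.2265$.

**Theorem 2.** *Fix $c>0$ and let $\theta=c/\sqrt n$. If $c<c_2$, the classical rule has an invariant neighborhood for all large $n$. If $c>c_2$, then for all large $n$ it has none.*

*Proof.* Let $c<c_2$, and choose $t$ with $c^2/4+S(t)<t$. In Lemma 4, $\alpha_j\to g^{j-1}(f(t))$ for each fixed $j$. In particular $\alpha_2<\alpha_1$ for large $n$, so the $\alpha_j$ are nonincreasing.

Given $\eta\in(0,1)$, choose $J$ such that $\alpha_J+2\theta\le\eta$ for all large $n$. For $j\ge J$,
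$$\alpha_{j+1}=\frac{(\alpha_j+\theta)^2}{4(1-\theta)(1+\alpha_j)}\le\varphi(1)+\eta\alpha_j.$$
Summing gives
$$\sum_{j=J+1}^n\alpha_j\le\frac{n\varphi(1)+\eta^2}{1-\eta}.$$
As $\eta$ is arbitrary, $\limsup_n\sum_{j\le n}\alpha_j\le S(t)+c^2/4<t$. Hence Lemma 4 applies for large $n$.

Now let $c>c_2$, and suppose that invariant neighborhoods exist for infinitely many $n$. All limits below are taken along these $n$. Put $\gamma=(c^2-c_2^2)/4$ and $\eta=1/(1+\gamma)$.

One iteration from a centered state gives state $1$, in which every $a_j$ equals $\varphi(1)$. At state $k\le n$, with proximity $\delta_k$, apply Lemma 3 with $i=k$ and $h^2=\eta\delta_k^2$. This produces a state $k+1$ in the neighborhood, with
$$a_k^+=\varphi(1+a_k-\eta\delta_k^2),\qquad a_j^+=\varphi(1+a_j)\quad(j\ne k).$$

Fix $k$ and let $n\to\infty$. At state $k$, the entries $a_j$ with $j\ge k$ have a common value $(1+o(1))\theta^2/4$. They contribute $c^2/4+o(1)$ to $\delta_k^2$. Lemma 3 also gives $\delta_k^2\le1+a_k=1+o(1)$.

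By (6) and induction, the limits $t_k=\lim_n\eta\delta_k^2$ exist, are at most $\eta$, and satisfy
$$t_k=\eta\Big(\frac{c^2}4+\sum_{j=0}^{k-2}g^j\big(f(t_{k-1-j})\big)\Big).$$
Since $f$ and $g$ are increasing, another induction shows that $t_k$ is nondecreasing. By monotone convergence, its limit $t\le\eta<1$ satisfies
$$t=\eta\Big(\frac{c^2}4+S(t)\Big)\ge\frac{t+\gamma}{1+\gamma}>t.$$
This is a contradiction. ∎

### 3.3. The optimal rule and its iteration bound

We now allow any rule. Define $s\in(0,1)$, $\beta$ and $\theta_n$ by
$$s+\frac1s=\frac1\beta=1+\sqrt{\frac n{n-1}},\qquad \theta_n=1-s^2.$$
Then $(s+1/s)(s+1/s-2)=1/(n-1)$, which gives the identities
$$s\beta+\frac\beta s=1,\qquad (n-1)(1-s)^2=s\beta,\qquad \beta^2+s^2\beta^2+(n-1)\Big(\frac1s-1\Big)^2=1. \tag{8}$$

Let $\nu_1\le\dots\le\nu_n$ be the square roots of the eigenvalues of $XY$, and put
$$\Phi(X,Y)=\frac1{n-1}\sum_{j=2}^n\nu_j-s(1-s)\,\nu_1.$$
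Clearly
$$0<\Phi(X,Y)\le\sqrt{X\bullet Y/(n-1)}. \tag{9}$$
We show that no rule can guarantee to multiply $\Phi$ by a factor smaller than $s$. The device of certifying an optimal rate by a linear functional comes from von Neumann's growth model [12].

**Lemma 5.** *Suppose that the step from a given state is strictly feasible for every self-adjoint monotone $L$. Then, for each $\eta\in(0,1)$, some such $L$ gives*
$$\Phi(X_+,Y_+)\ge\eta\,s\,\Phi(X,Y).$$

*Proof.* Order the eigenvalues $u_j$ of $U$ and $v_j$ of $V$ increasingly. Let $\bar u$ and $\bar v$ be their means over $j\ge2$. By Property 1 and Lemma 3,
$$h_0:=\|u-v\|_2\le\|U-V\|_F\le u_1.$$

Apply Lemma 3 with $i=1$ and $h\uparrow h_0$, or with $h=0$ if $h_0=0$. Put $u_0=\sqrt{u_1^2-h_0^2}$. Then $\Phi(X_+,Y_+)/\sqrt\mu$ tends to $\bar u-s(1-s)u_0$. It therefore suffices to prove
$$\bar u-s(1-s)u_0\ge s\big(\bar v-s(1-s)v_1\big). \tag{10}$$

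By the definitions of $u_0$ and $h_0$,
$$u_1^2\ge u_0^2+(u_1-v_1)^2+(n-1)(\bar v-\bar u)^2.$$
By (8), the vector $\big(\beta,\ s\beta,\ \sqrt{n-1}\,(1/s-1)\big)$ has length one, and $(n-1)(1/s-1)=\beta/(1-s)$. The Cauchy–Schwarz inequality gives
$$u_1\ge\beta u_0+s\beta(u_1-v_1)+\frac\beta{1-s}(\bar v-\bar u).$$
Now use $1-s\beta=\beta/s$ and $u_1\le\bar u$, and multiply by $s(1-s)/\beta$. We obtain
$$(1-s)\bar u\ge s(1-s)u_0-s^2(1-s)v_1+s(\bar v-\bar u),$$
which is (10). ∎

Equality in (10) holds for $v=(\beta,1,\dots,1)/s$ and $U=I$. The choice $U=I$ is exactly the square-root rule. We analyze that rule with the measure $\|I-V\|_F$ used in [3, 13]. Distances of this kind already appear in Mizuno [8].

**Lemma 6.** *Let $n\ge7$ and $0<\theta\le\theta_n$. Then*
$$\mathcal N_*=\{\|I-V\|_F^2\le1-\beta^2\}$$
*is an invariant neighborhood for the square-root rule. Each step from it satisfies $X_+\bullet Y_+\le n\mu$.*

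*Proof.* Since $U=I$, Lemma 1 gives $\|H\|_F^2\le1-\beta^2<1$. By (4), the step is strictly feasible and $X_+Y_+/\mu\sim I-H^2$. In particular, $X_+\bullet Y_+\le n\mu$.

Let $b_i$ be the eigenvalues of $H^2$, and let $\rho=(1-\theta)^{-1/2}\in[1,1/s]$. The next value of $\|I-V\|_F^2$ is
$$\sum_i\big(1-\rho\sqrt{1-b_i}\big)^2.$$
This is convex in $b$. Its maximum over the simplex $\{b\ge0,\ \sum b_i\le1-\beta^2\}$ is therefore
$$E(\rho)=(n-1)(\rho-1)^2+\max\{(\rho-1)^2,\ (1-\rho\beta)^2\}.$$
The function $E$ is convex, and $E(1)=(1-\beta)^2\le1-\beta^2$. It remains to check $\rho=1/s$.

By (8), the two terms in the maximum at $\rho=1/s$ are
$$\frac1{(n-1)(1+s^2)}\qquad\text{and}\qquad s^2\beta^2=\frac{s^4}{(1+s^2)^2}.$$
For $n\ge7$ we have $s+1/s\le1+\sqrt{7/6}<25/12$, so $s>3/4$. Hence $(1+s^2)/s^4<5<n-1$, and the second term is the larger. The last identity in (8) now gives $E(1/s)=1-\beta^2$. ∎

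**Theorem 3.**

1. *Let $n\ge2$. If any rule has an invariant neighborhood with update $\theta$, then $\theta\le\theta_n$.*
2. *Let $n\ge7$. The square-root rule has an invariant neighborhood for every $\theta\in(0,\theta_n]$. With $\theta=\theta_n$, a feasible start in $\mathcal N_*$ and $\epsilon\le n\mu_0$, the algorithm stops on every monotone SDLCP after at most*
$$1+\Big\lceil\sqrt{n/2}\,\log\frac{n\mu_0}\epsilon\Big\rceil$$
*iterations.*

*Moreover, $\theta_n\sqrt n\to\sqrt2$.*

*Proof.* For part 1, start at a centered state, with potential $\Phi_0$, and apply Lemma 5 repeatedly. By invariance, for each $k$ the neighborhood contains a state with
$$\mu=(1-\theta)^k\mu_0,\qquad \Phi\ge(\eta s)^k\Phi_0.$$
By (9), $\Phi^2/\mu$ is bounded on the neighborhood. Hence $1-\theta\ge\eta^2s^2$. Letting $\eta\uparrow1$ gives $\theta\le\theta_n$.

For part 2, Lemma 6 gives invariance. It also shows that the gap after $k\ge1$ iterations with $\theta=\theta_n$ is at most $n\mu_0s^{2(k-1)}$. Next,
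$$\cosh\Big(\log\frac1s\Big)=\frac{1+(1-1/n)^{-1/2}}2=1+\sum_{j\ge1}\frac{\binom{2j}j}{2(4n)^j}\ \ge\ 1+\sum_{j\ge1}\frac1{(2j)!\,(2n)^j}=\cosh\frac1{\sqrt{2n}},$$
where we used $\binom{2j}j\ge2^j$. Thus $\log(1/s^2)\ge\sqrt{2/n}$, and the iteration bound follows. The same expansion gives $\log(1/s^2)\sim\sqrt{2/n}$, and hence the limit. ∎

**Remark.** Varying the update from one iteration to the next does not improve the rate. Let the rule, the update and the neighborhood $\mathcal N_k$ depend on $k$, and suppose that iteration $k$ maps $\mathcal N_k$ into $\mathcal N_{k+1}$ for every monotone $L$. A centered start has $\Phi_0\ge\frac34\sqrt{\mu_0}$. Apply Lemma 5 $k$ times with $\eta^{2k}=8/9$. By (9), this reaches a state of $\mathcal N_k$ with
$$X\bullet Y\ge\tfrac14\,n\mu_0(1-\theta_n)^k.$$

## 4. Examples of breakdown

In Section 3 the map $L$ was chosen anew at each state. This is legitimate for refuting invariance, since every state of the neighborhood is an allowed start for every $L$. We now keep the problem fixed and start on its central path.

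For a matrix $M$ with $M+M^T\succeq0$, let $L(X)=\operatorname{Diag}(M\operatorname{diag}X)$. This map is monotone, and it is self-adjoint if $M$ is symmetric. Diagonal iterates $X=\operatorname{Diag}(x)$, $Y=\operatorname{Diag}(y)$ remain diagonal, and the classical step is
$$\Delta y=M\Delta x,\qquad y_i\Delta x_i+x_i\Delta y_i=\mu-x_iy_i. \tag{11}$$

We take $\mu_0=1$ and $\theta=c/\sqrt n$, with $c$ fixed. The initial step from the center is zero. By step $k$ we mean the step with target $\mu=(1-\theta)^k$.

**Problem 1.** *For $c\ge1.6$ and all large $n$, the classical algorithm loses strict feasibility by step 3 on the following monotone problem, which is not self-adjoint.*

Define $K\in\mathbb R^{n\times n}$ by
$$K\xi=\Big(-\frac1{\sqrt{n-3}}\sum_{j>3}\xi_j,\ \ \xi_1,\ \ \xi_2,\ \ 0,\dots,0\Big).$$
It is a nilpotent contraction. Put $M=(I-K)(I+K)^{-1}$ and $X^0=Y^0=I$.

In the variables $\xi=(x+y)/2$ and $\zeta=(x-y)/2$, the relation $\Delta y=M\Delta x$ reads $\Delta\zeta=K\Delta\xi$. Thus $\Delta x^T\Delta y=\|\Delta\xi\|_2^2-\|K\Delta\xi\|_2^2\ge0$, so the problem is monotone. Equation (11) becomes
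$$\xi_i^+=\frac{\mu+\xi_i^2-\zeta_i^2+2\zeta_i\zeta_i^+}{2\xi_i}.$$

Suppose that the first two steps are strictly feasible. For $j>3$ we have $\zeta_j=0$, and $\xi_j=1-k\theta/2+O(\theta^2)$ after step $k\le3$. Also $\zeta_2=\xi_1-1$ and $\zeta_3=\xi_2-1$. Put
$$d=\frac{3c^2}8,\qquad d'=\frac{d^2+16d/3}{2(1+d)},\qquad d''=dd'-\frac{d^2}2=\frac{13d^2}{6(1+d)}.$$
The recursion gives the following limits as $n\to\infty$.

| after step | $(\xi_1,\zeta_1)$ | $(\xi_2,\zeta_2)$ | $(\xi_3,\zeta_3)$ |
|---|---|---|---|
| 1 | $(1,\ c/2)$ | $(1,0)$ | $(1,0)$ |
| 2 | $(1+d,\ c)$ | $(1,d)$ | $(1,0)$ |
| 3 | $(1+d',\ 3c/2)$ | $(1+d'',\ d')$ | $(1,d'')$ |

If $c\ge1.6$, then $d\ge0.96$ and $d''>1.018$. So $y_3=\xi_3-\zeta_3$ is negative after step 3, for all large $n$.

On the same problem, the square-root rule fails for $\sqrt3<c<2$ and large $n$. Its step equation is
$$\xi_i\Delta\xi_i-\zeta_i\Delta\zeta_i=\sqrt{\mu x_iy_i}-x_iy_i,$$
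and the first row of the table is unchanged. Let $v=\sqrt{1-c^2/4}\in(0,\frac12)$. After step 2, $(\xi_2,\zeta_2)$ tends to $(1,\ 1+v(1-2v))$, so $y_2<0$.

**Problem 2.** *For $c\ge1.81$ and all large $n$, the classical algorithm loses strict feasibility by step 2 on the following self-adjoint monotone problem.*

Let $M=zz^T$ with $z=(\sqrt{n-1},-\sqrt{n-1},-1,\dots,-1)$. Start at
$$x=(1,\tfrac12,1,\dots,1),\qquad y=(1,2,1,\dots,1).$$
The coordinates $j\ge3$ remain equal to one another. Every step has the form $\Delta y=d\,z/\sqrt{n-1}$ for a scalar $d$. With $\pi_i=(\mu-x_iy_i)/y_i$, equation (11) gives
$$d\Big(\frac1{n-1}+\frac{x_1}{y_1}+\frac{x_2}{y_2}+\frac{n-2}{n-1}\,\frac{x_n}{y_n}\Big)=\pi_1-\pi_2-\frac{n-2}{\sqrt{n-1}}\,\pi_n.$$

In step 1, $d\to r:=4c/9$, and the new iterate satisfies
$$(x_1,y_1,x_2,y_2)\to\Big(1-r,\ 1+r,\ \frac{2+r}4,\ 2-r\Big).$$
If $r>1$, this step fails. So let $r\le1$, and suppose that it succeeds.

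In step 2 we have $x_n/y_n\to1$ and $\pi_n=-\theta+O(\theta^2)$. The limit of $d$ therefore solves
$$d\Big(\frac2{1+r}+\frac{2+r}{4(2-r)}\Big)=\frac{9r}4+\frac{r^2}{1+r}-\frac{r^2}{4(2-r)}.$$
The new $y_2$ tends to $2-r-d$, which is negative exactly when
$$\frac{9r}4+\frac{r^2-2(2-r)}{1+r}-\frac1{2-r}>0.$$
The left side is increasing on $[0,1]$ and exceeds $0.005$ at $r=0.804$. Since $c\ge1.81$ gives $r>0.804$, the claim follows.

## 5. Conclusion and future work

With data-independent invariant neighborhoods, the update of [1] can be enlarged asymptotically by a factor of about $2.27$ by changing the threshold, and about $2.40$ by changing the neighborhood. Changing the direction as well gives the factor $\sqrt{23/3}\approx2.77$. None of these factors can be increased. For every $n\ge7$, the square-root rule allows the largest update among all data-independent rules.

Two questions remain open. The first is the optimal update over all rules for $n\le6$, where Theorem 3 gives only an upper bound.

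The second is the supremum of the constants $c$ for which, with $\theta=c/\sqrt n$ and $n$ large, every run from a central start stays strictly feasible. For the classical rule we have placed it between $c_2\approx1.2265$ and $1.6$, or between $c_2$ and $1.81$ when $L$ is self-adjoint. By Theorem 2, going beyond $c_2$ requires an argument that uses the data, or the fact that consecutive steps share the same map $L$.

## References

[1] Achache, M. and Tabchouche, N. (2018). A full Nesterov–Todd step primal-dual path-following interior-point algorithm for semidefinite linear complementarity problems. *Croatian Operational Research Review*, 9, 37–50.

[2] Bhatia, R. (1997). *Matrix Analysis*. Springer, New York.

[3] Darvay, Zs. (2003). New interior point algorithms in linear programming. *Advanced Modeling and Optimization*, 5(1), 51–92.

[4] Deza, A., Nematollahi, E. and Terlaky, T. (2008). How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113, 1–14.

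[5] Hildebrand, R. (2021). Optimal step length for the Newton method: case of self-concordant functions. *Mathematical Methods of Operations Research*, 94, 253–279.

[6] Kojima, M., Shindoh, S. and Hara, S. (1997). Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM Journal on Optimization*, 7, 86–125.

[7] Ma, H., Végh, L. A. and Vladu, A. (2026). Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[8] Mizuno, S. (1992). A new polynomial time method for a linear complementarity problem. *Mathematical Programming*, 56, 31–43.

[9] Nesterov, Y. E. and Todd, M. J. (1997). Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22, 1–42.

[10] Nesterov, Y. E. and Todd, M. J. (2002). On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics*, 2, 333–361.

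[11] Roos, C., Terlaky, T. and Vial, J.-Ph. (1997). *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, Chichester.

[12] von Neumann, J. (1945). A model of general economic equilibrium. *Review of Economic Studies*, 13, 1–9.

[13] Wang, G. Q. and Bai, Y. Q. (2009). A new primal-dual path-following interior-point algorithm for semidefinite optimization. *Journal of Mathematical Analysis and Applications*, 353, 339–349.

[14] Wang, G. Q., Kong, L. C., Tao, J. Y. and Lesaja, G. (2015). Improved complexity analysis of full Nesterov–Todd step feasible interior-point method for symmetric optimization. *Journal of Optimization Theory and Applications*, 166, 588–604.
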